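# How Wide Must a Two Layer Network Be to Approximate Infinite Dimensional Maps?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two layer neural networks approximate every continuous operator between spaces of continuous functions, uniformly on compact sets (Guss and Salakhutdinov, 2019). That theorem does not bound the number of hidden units. For smooth inputs, the bounds going back to Mhaskar and Hahm (1997) leave an unbounded gap in the exponent.

We prove a quantitative theorem for every compact subset $E$ of a Banach space, every output space, and all the usual activations. Up to a constant change of scale, the width needed for Lipschitz operators is the covering number of $E$, times a factor controlled by the number of input measurements and the accuracy. On Hölder balls this gives the optimal error $(\log N)^{-s/d}$ at width $N$. For analytic inputs it gives the exact leading term of $\log N$. In a Hilbert space the width is polynomial in the covering number for every connected compact set. In $C[0,1]$ it can be exponential in a power of the covering number. All lower bounds allow arbitrary continuous activations and unbounded weights.

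## 1. Introduction

Let $\mathcal X$ and $\mathcal Y$ be Banach spaces, let $E\subset\mathcal X$ be compact, and let $g$ be an activation function. A two layer network applies an affine map $\mathcal X\to\mathbb R^N$, then $g$ in each coordinate, then an affine map $\mathbb R^N\to\mathcal Y$. *How large must $N$ be for such networks to approximate every $1$-Lipschitz map $E\to\mathcal Y$ to accuracy $\epsilon$?*

Some finite $N$ suffices. Stinchcombe (1999) proved universality for functionals, and Chen and Chen (1995) proved it for operators with a product architecture. Guss and Salakhutdinov (2019) proved it for two layer networks from $C(K)$ to $C(K')$. They also bounded the number of input and output samples. Their hidden layer comes from the classical density theorem, so its size is not controlled.

Quantitative results usually encode the input by $M$ numbers and approximate the resulting function on a whole box in $\mathbb R^M$. For inputs of smoothness $s$ in $d$ variables, this gives error $(\log N/\log\log N)^{-s/d}$ (Mhaskar and Hahm, 1997; Song et al., 2023). The encoded set fills very little of the box, so one would like to pay only for a cover of $E$. A deep network can search for the nearest centre of a cover. It is not evident that one hidden layer can do so, and we will see that the answer depends on $\mathcal X$.

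**Our Contributions.** We construct one hidden layer that serves all targets and all output spaces. Its width is the covering number of $E$, to the first power, times a correction depending on $M$ and the accuracy (Theorem 3). The covering number is also a lower bound (Corollary 4). In Hilbert spaces we remove the dependence on $M$, at the price of a polynomial loss (Theorem 5). In $C[0,1]$ we prove that this is impossible, even for convex $E$ and the functional $f\mapsto\|f\|_\infty$ (Theorem 6). Finally, we remove the $\log\log N$ on Hölder balls, show that the resulting rate is optimal for a single scalar functional (Theorem 7), and find the sharp constant for analytic inputs (Corollary 8).

## 2. Preliminaries

All Banach spaces are real and all logarithms are natural. Let $\mathcal N(E,\delta)$ be the least number of closed $\delta$-balls with centres in $E$ that cover $E$, and put $H(E,\delta)=\log\mathcal N(E,\delta)$. For $F:E\to\mathcal Y$, put
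$$\omega_F(\delta)=\sup\{\|F(f)-F(f')\|: f,f'\in E,\ \|f-f'\|\le\delta\}.$$

**Definition 1 (Networks).** A *network of width $N$* is a map
$$G(f)=y_0+\sum_{i=1}^N g(\ell_i(f)+b_i)\,y_i,\qquad \ell_i\in\mathcal X^*,\ b_i\in\mathbb R,\ y_i\in\mathcal Y.$$
Its *hidden layer* is the list $(\ell_i,b_i)_{i\le N}$. A *ridge sum of length $N$* is a functional $\sum_{i=1}^N h_i(\ell_i(f))$ with arbitrary continuous $h_i:\mathbb R\to\mathbb R$. The activation $g$ is *admissible* if it is locally Lipschitz, is not a polynomial, and satisfies $|g'(t)|\le C(1+|t|)^q$ almost everywhere for some $C$ and $q$.

ReLU and its integer powers, the sigmoid, tanh, softplus, GELU and cosine are admissible. A scalar network of width $N\geq1$ with any continuous activation is a ridge sum of length $N$.

The next notion is a variant of the sample factorizations of Guss and Salakhutdinov. It requires no interpolation map.

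**Definition 2 (Samplers).** A *$\delta$-sampler of order $M\ge2$* for $E$ is a bounded linear map $\Delta:\mathcal X\to\mathbb R^M$, together with a norm $|\cdot|$ on $\mathbb R^M$, such that
$$|\Delta u|\le\max(\|u\|,\delta)\quad\text{and}\quad\|u\|\le3\max(|\Delta u|,\delta)\qquad\text{for all }u\in E-E.$$
The least possible order is denoted $M(E,\delta)$.

Samplers always exist, and in $C(K)$ they can be taken to be point evaluations. If $E$ is convex, any linear measurements that determine $f\in E$ to within $\delta$ form a sampler (Lemma 9).

Let $N_g(E,\epsilon)$ be the least $N$ such that every $1$-Lipschitz $F:E\to C[0,1]$ is uniformly within $\epsilon$ of a network of width $N$.

## 3. Main Results

Throughout, $g$ is admissible and $E\subset\mathcal X$ is compact. In Theorem 3, Corollary 4 and Theorem 5, the constant $C$ depends only on $g$.

**Theorem 3.** *Let $0<\delta\le\operatorname{diam}E$ and $0<\eta\le1/2$. Let $\Delta$ be a $\delta$-sampler of order $M$, and put $H=H(E,\delta)$. There is a hidden layer, depending on its input only through $\Delta$, whose width satisfies*
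$$\log N\le H+CM\log\Big(2+\frac HM\Big)+C\log\frac{\operatorname{diam}E}{\delta\eta},\tag{1}$$
*and which has the following property. For every Banach space $\mathcal Y$ and every continuous $F:E\to\mathcal Y$, some network $G$ with this hidden layer satisfies*
$$\sup_{f\in E}\|F(f)-G(f)\|\le\omega_F(9\delta)+\eta\operatorname{diam}F(E).\tag{2}$$
*The output weights are fixed linear combinations of $\mathcal N(E,\delta)$ values of $F$.*

Taking $\mathcal X=C(K)$ or $\mathbb R^d$ and $\mathcal Y=C(K')$ gives the universality theorems of Guss and Salakhutdinov with a bound on the width. Appendix A.4 translates to their integral layers. For a continuous nonpolynomial activation that is not admissible, universality still follows, though without a bound: use Theorem 3 with the cosine and approximate each unit by the theorem of Leshno et al. (1993).

The first term in (1) is necessary.

**Corollary 4.** *Let $0<\epsilon\le\operatorname{diam}E$, $H=H(E,\epsilon/10)$ and $M=M(E,\epsilon/10)$. Then*
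$$\mathcal N(E,3\epsilon)-1\ \le\ N_g(E,\epsilon)\ \le\ \mathcal N(E,\epsilon/10)\Big(2+\frac HM\Big)^{CM}\Big(\frac{\operatorname{diam}E}{\epsilon}\Big)^C.$$
*The lower bound holds for every activation.*

So $\log N_g$ is governed by the entropy whenever $M=O(H)$. For a general compact set, $M$ can be much larger than $H$. In a Hilbert space this causes only a polynomial loss.

**Theorem 5.** *Let $\mathcal X$ be a Hilbert space, $0<\delta\le\operatorname{diam}E$ and $0<\eta\le1/2$. There is a hidden layer of width*
$$N\le\Big(\frac{\mathcal N(E,\delta)\operatorname{diam}E}{\delta\eta}\Big)^C$$
*that achieves (2), with $25\delta$ in place of $9\delta$, for every $\mathcal Y$ and every continuous $F$. In particular, if $E$ is connected and $0<\epsilon\le\operatorname{diam}E$, then*
$$\mathcal N(E,3\epsilon)-1\le N_g(E,\epsilon)\le\mathcal N(E,\epsilon/26)^C.$$

For the uniform norm no such bound holds, whatever constant replaces $26$.

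**Theorem 6.** *For every $\delta\in(0,1)$ there is $\gamma>0$ such that the following holds for arbitrarily large $m$. There is a compact, convex, symmetric $E\subset C[0,1]$ with $\operatorname{diam}E\le3$ and $\mathcal N(E,\delta)\le m$, such that every ridge sum $G$ satisfying*
$$\sup_{f\in E}\big|G(f)-\|f\|_\infty\big|\le1/8$$
*has length at least $\exp(m^\gamma)$.*

Up to the value of $\gamma$, this is the worst possible behaviour. Indeed, Corollary 4 and Lemma 9(c) give, in every Banach space,
$$\log N_g(E,\epsilon)\le C\,\mathcal N(E,\epsilon/20)^2+C\log(\operatorname{diam}E/\epsilon).$$
Theorem 6 is also a depth separation. If $\ell_1,\dots,\ell_m$ are norming functionals for the centres of a $\delta$-cover, then $\max_j|\ell_j(f)|$ is within $2\delta$ of $\|f\|_\infty$ on $E$. A ReLU network with $O(m)$ units and depth $O(\log m)$ computes this maximum.

### 3.1 Sharp Rates for Smooth Inputs

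Let $E_s\subset C([0,1]^d)$ be the closed unit ball of the Hölder space $C^{k,\alpha}$, where $s=k+\alpha$ and $0<\alpha\le1$.

**Theorem 7.** *There are $C=C(g,s,d)$ and $c=c(s,d)>0$ with the following properties.*

*(a) For every $N\ge2$, every Banach space $\mathcal Y$ and every continuous $F:E_s\to\mathcal Y$, there is a network $G$ of width at most $N$, reading at most $C\log N$ point values of its input, with*
$$\sup_{E_s}\|F-G\|\le C\,\omega_F\big((\log N)^{-s/d}\big).$$

*(b) There is one $1$-Lipschitz $F:E_s\to\mathbb R$ such that, for every $N\ge2$ and every ridge sum $G$ of length $N$,*
$$\sup_{E_s}|F-G|\ge c\,(\log N)^{-s/d}.$$

Since $\|\cdot\|_{L_p}\le\|\cdot\|_\infty$, part (a) also holds when $\omega_F$ is measured in $L_p$.

Next let $E^{\rm an}_\sigma\subset C[0,2\pi]$ consist of the real $2\pi$-periodic functions that extend holomorphically to $|\operatorname{Im}z|<\sigma$ with modulus at most $1$.

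**Corollary 8.** *As $\epsilon\to0$,*
$$\log N_g(E^{\rm an}_\sigma,\epsilon)=\frac1\sigma\log^2\frac1\epsilon+O\Big(\log\frac1\epsilon\,\log\log\frac1\epsilon\Big).$$

## 4. Related Work

The closest upper bound is due to Mhaskar and Hahm (1997). For shallow networks with suitable smooth activations, they obtain Theorem 7(a) for functionals with $\log N/\log\log N$ in place of $\log N$. Song et al. (2023) obtain that rate for deep ReLU networks. Liu and Shen (2026) treat general compact sets through encoders and decoders. Their matching parameter bounds concern deep networks and targets with fixed finite dimensional factors. Algebraic rates are available for targets with a Barron representation (Korolev, 2022; Liu and Shen, 2026), which we do not assume. Random projections have been used to shrink networks on structured finite dimensional data (Cai et al., 2018). In Theorem 5 a single projection need not preserve the geometry of all of $E$, so we average over many.

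On the side of lower bounds, Mhaskar and Hahm prove the rate $(\log N)^{-s/d}$ in an $L_2$ setting, for methods whose parameters depend continuously on the target. Lanthaler and Stuart (2023) prove exponential lower bounds for ReLU architectures of any depth, with a smaller exponent on Hölder balls. Lanthaler (2024) bounds the number of *bits* from below by a covering number of $E$. Some restriction is needed for deep networks, since special activations give algebraic parameter counts (Schwab, Stein and Zech, 2023). Theorem 7(b) shows that with two layers no activation helps. The lower bound in Corollary 4 is the classical argument for Kolmogorov widths (see Pinkus, 1985), and we claim no novelty for it.

Several of our tools are borrowed. Averaging over lattices to avoid collisions is standard in coding theory (Loeliger, 1997). Passing from trigonometric sums to networks goes back to Mhaskar and Micchelli (1995), and Lemma 10 starts from a ridgelet reconstruction formula (see Sonoda and Murata, 2017). Daniely (2017) used harmonics on a product of two spheres to prove depth separation with bounded weights. We avoid the weight bound through a rank argument in the spirit of Nisan and Wigderson (1997). Other lower bounds for general ridge sums appear in Maiorov (1999) in fixed dimension, in Eldan and Shamir (2016) for a heavy-tailed measure, and in Bortolotto, Ganacim and Oliveira (2026) for Gaussian measure. The last step of Lemma 13 is the polynomial method of Nisan and Szegedy (1994).

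## 5. Proofs

The upper bounds have three steps. We first wrap the sampled set around a random torus that is just large enough to make collisions rare. We then smooth the nearest centre rule on the torus and keep its large Fourier modes, whose number is governed by the volume of the torus. Finally we replace each exponential by a small network, in such a way that the errors do not add up over the modes. The scalar lower bounds rest on the fact that a ridge function has rank one on each harmonic block of a product of spheres.

**Notation and two elementary facts.** A vector in $\mathbb C^m$ is *$\eta$-localized on* $I\subset\{1,\dots,m\}$ if it is within $\ell_1$-distance $\eta$ of a probability vector supported in $I$.

*Decoding.* Let $f_1,\dots,f_m\in E$. Suppose $\Phi:E\to\mathbb R^m$ is a network such that each $\Phi(f)$ is $\eta$-localized on $\{i:\|f-f_i\|\le\delta'\}$. Then
$$G(f)=F(f_1)+\sum_i\Phi_i(f)\big(F(f_i)-F(f_1)\big)\tag{3}$$
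has the same hidden layer and has error at most $\omega_F(\delta')+\eta\operatorname{diam}F(E)$. To see this, replace $\Phi(f)$ by the nearby probability vector.

*Selection.* Suppose a random object fails each of $n$ tests with probability at most $\eta$. Then there are $T=\lceil\eta^{-2}\log(2n)\rceil$ outcomes such that each test is failed by at most $2\eta T$ of them. This follows from Hoeffding's inequality, because $ne^{-2\eta^2T}<1$.

### 5.1 Neural Partitions of Unity

The first two lemmas are proved in Appendix A.

**Lemma 9.** *In each of the following cases, $E$ has a $\delta$-sampler of order $\max(2,M)$.*

*(a) $\mathcal X=C(K)$, and there are $x_1,\dots,x_M\in K$ such that every $x\in K$ satisfies $\sup_{f\in E}|f(x)-f(x_i)|\le\delta$ for some $i$. The sampler evaluates at these points.*

*(b) $E$ is convex, and $\Delta:\mathcal X\to\mathbb R^M$ is a bounded linear map with $\|u\|\le\delta$ on $(E-E)\cap\ker\Delta$. The sampler is $\Delta$.*

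*(c) $M=\mathcal N(E,\delta/2)^2$.*

**Lemma 10.** *For $R\ge1$ and $0<\eta\le1/2$ there are a function $h(t)=\sum_l\alpha_lg(a_lt+b_l)$, with complex $\alpha_l$ and at most $(R/\eta)^{C}$ terms, and a function $w$ with $\|w\|_{L_1(\mathbb R)}\le\eta$, such that*
$$h(t)=e^{it}+\int w(s)e^{ist}\,ds\qquad(|t|\le R).$$

**Proposition 11.** *Let $|\cdot|$ be any norm on $\mathbb R^M$, $M\ge2$. Let $z_1,\dots,z_m\in\mathbb R^M$, $H=\log m$, $\rho\ge1$ and $0<\eta\le1/2$. There is a network $\Phi:\mathbb R^M\to\mathbb R^m$ of width $N$, where*
$$\log N\le H+CM\log(2+H/M)+C\log(\rho/\eta),$$
*such that for all $|z|\le\rho$:*

1. *$\|\Phi(z)\|_1\le3$;*
2. *if $\min_j|z-z_j|\le1$, then $\Phi(z)$ is $\eta$-localized on $\{i:|z-z_i|\le3\}$.*

**Proof.** It suffices to assume $\eta\le1/14$ and prove $7\eta$-localization. Let $B$ be the closed unit ball of $|\cdot|$ and let $|\cdot|_*$ be the dual norm.

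*Step 1: the tori.* Put $V=m4^M\operatorname{vol}(B)/\eta$. By the mean value theorem of Siegel (1945), there is a random lattice $L$ of covolume $V$ such that the expected number of nonzero points of $L$ in any Borel set $A$ is $\operatorname{vol}(A)/V$.

Call $L$ *good for $j$* if it has no nonzero point in $\bigcup_i(z_j-z_i+4B)$. This fails with probability at most $\eta$. Select $T=\lceil\eta^{-2}\log(2m)\rceil$ lattices so that, for each $j$, a fraction at most $2\eta$ are bad. Discard those that are bad for every $j$, which does not increase these fractions. Each remaining lattice satisfies $L\cap4B=\{0\}$.

For such an $L$, let $J_L(z)$ be the basis vector $e_i\in\mathbb R^m$, where $i$ is the least index minimizing $\operatorname{dist}(z,z_i+L)$. Put $r=\lceil1+H/M\rceil$ and $B'=B/(2r+2)$. Let $U\in B$ be a sum of $2r+2$ independent uniform points of $B'$, and define
$$\Psi_L(z)=\mathbb E\,J_L(z+U).$$
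This function is continuous and $L$-periodic, and its values are probability vectors.

Suppose $|z-z_j|\le1$ and $L$ is good for $j$. If $J_L(z+U)=e_i$, then some $v\in L$ satisfies $|z+U-z_i-v|\le2$. Hence $|z-z_i-v|\le3$ and $|z_j-z_i-v|\le4$, which forces $v=0$. So $\Psi_L(z)$ is supported in $\{i:|z-z_i|\le3\}$.

*Step 2: few frequencies.* Let $L^*=\{\xi:\xi\cdot L\subset2\pi\mathbb Z\}$. Let $\beta(\xi)$ be the mean of $e^{i\xi\cdot z}$ over $B'$, which is real by symmetry. The Fourier coefficient of $\Psi_L$ at $\xi\in L^*$ is $\widehat J_L(\xi)\beta(\xi)^{2r+2}$, and $\|\widehat J_L(\xi)\|_1\le1$.

The translates of $B'$ by $L$ are disjoint. Parseval's identity for the indicator of their union gives
$$\sum_{\xi\in L^*}\beta(\xi)^2=\frac V{\operatorname{vol}B'}=\frac{m(8r+8)^M}{\eta}=:P.$$
Put $Q=(P/\eta)^{1/r}$ and keep only the frequencies with $\beta(\xi)^2>1/Q$. There are at most $PQ$ of them. The Fourier series converges absolutely, and the discarded terms have total $\ell_1$-norm at most $Q^{-r}P=\eta$.

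We also need a bound on the retained frequencies. Given $\xi\ne0$, choose $v$ with $\xi\cdot v=\pi$ and $|v|=\pi/|\xi|_*$, and put $\theta=(2r+2)|v|$. If $\theta\le1$, then $B'\cap(B'+v)\supset(1-\theta)B'$. Translation by $v$ changes the sign of $e^{i\xi\cdot z}$, so
$$|\beta(\xi)|\le\frac{\operatorname{vol}(B'\,\triangle\,(B'+v))}{2\operatorname{vol}B'}\le1-(1-\theta)^M\le M\theta.$$
The bound $|\beta(\xi)|\le M\theta$ is trivial when $\theta>1$. Every retained frequency therefore satisfies $|\xi|_*\le2\pi M(r+1)\sqrt Q$.

Average the truncated series over the lattices. This gives $\Psi(z)=\sum_\xi c_\xi e^{i\xi\cdot z}$ with at most $TPQ$ terms and
$$\|\Psi(z)\|_1\le1+\eta\le2\qquad\text{for all }z\in\mathbb R^M.\tag{4}$$
If $|z-z_j|\le1$, replacing $\Psi_L(z)$ by $e_j$ for each bad lattice changes the average by at most $4\eta$. Hence $\Psi(z)$ is $5\eta$-localized on $\{i:|z-z_i|\le3\}$.

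*Step 3: changing the activation.* Take $h$ and $w$ from Lemma 10 with $R=2\pi M(r+1)\sqrt Q\,\rho$. For $|z|\le\rho$,
$$\sum_\xi c_\xi h(\xi\cdot z)=\Psi(z)+\int w(s)\Psi(sz)\,ds.$$
Since (4) holds on the whole space, the integral has norm at most $2\eta$, however many frequencies there are. Let $\Phi$ be the real part of the left side. It is a network, it satisfies assertion 1, and it is $7\eta$-localized as required.

Its width is at most $TPQ(R/\eta)^C$. By the choice of $r$,
$$\log P\le H+CM\log(2+H/M)+\log(1/\eta),\qquad\log Q\le CM+2\log(1/\eta).$$
Also $\log T\le2\log(1/\eta)+\log M+\log(2+H/M)$. These estimates and the definition of $R$ give the stated bound. ∎

### 5.2 Ridge Sums on Products of Spheres

Constants in this subsection are absolute. Fix $n\ge8$. Let $x,y,x_1,y_1,x_2,y_2,\dots$ be independent and uniform on $S^{n-1}$, and put $t=\langle x,y\rangle$ and $t_b=\langle x_b,y_b\rangle$. Let $P_k$ be the Gegenbauer polynomials for $S^{n-1}$, normalized by $P_k(1)=1$. For a bounded Borel function $p$, write $\hat p(k)=\mathbb E[p(t)P_k(t)]$.

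**Lemma 12.** *(a) Let $G$ be a ridge sum of length $N$ in the variables $(x_b,y_b)_{b\le a}$. There are real numbers $c_{\mathbf k}$, $\mathbf k\in\mathbb N_0^a$, with $\sum c_{\mathbf k}^2\le N\,\mathbb EG^2$, such that for all bounded Borel $p_1,\dots,p_a$,*
$$\mathbb E\Big[G\prod_bp_b(t_b)\Big]=\sum_{\mathbf k}c_{\mathbf k}\prod_b\hat p_b(k_b).$$
*The series converges absolutely.*

*(b) If $p$ vanishes outside $[-1/3,1/3]$ and $\mathbb E|p(t)|\le1$, then $\sum_{k\ge1}\hat p(k)^2\le1/2$.*

The proof is in Appendix A.3. We use the lemma to show that a short bounded ridge sum barely notices when one of many random blocks grows. Let $\mu_r$ be the law of $r(x+y)/2$, which is supported in the Euclidean ball of radius $r$. Put $\lambda=\sqrt5/2$.

**Lemma 13.** *Let $G$ be a ridge sum of length $N$ on $(\mathbb R^n)^a$ with $|G|\le1$ on the product of the unit balls, and let $0<r\le1/\lambda$. Draw the $a$ blocks independently from $\mu_r$. Redrawing one uniformly chosen block from $\mu_{\lambda r}$ changes $\mathbb EG$ by at most*
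$$C\log^2(2Na)/\sqrt a+4e^{-n/450}.$$

**Proof.** Let $t'$ have the law of $t$ conditioned on $|t|\le1/15$. The excluded event has probability at most $2e^{-n/450}$, by the bound $\Pr(t>u)\le e^{-nu^2/2}$ (Ball, 1997, Lemma 2.2). Let $p$ be the density of $1/4+5t'/4$ with respect to the law of $t$. It is bounded and supported in $[1/6,1/3]$.

Under the weight $p(t)$, the vector $r(x+y)/2$ is rotation invariant, and its squared length has the law of $\lambda^2r^2(1+t')/2$. Its law is therefore within $2e^{-n/450}$ of $\mu_{\lambda r}$ in total variation.

For $I\subset\{1,\dots,a\}$ put
$$u(I)=\mathbb E\Big[G\big((r(x_b+y_b)/2)_{b\le a}\big)\prod_{b\in I}p(t_b)\Big].$$
Let $\bar u(w)$ be the mean of $u(I)$ over $|I|=w$. Then $|\bar u|\le1$, and it remains to bound $|\bar u(1)-\bar u(0)|$.

Group the terms of Lemma 12(a) by the support $S$ of $\mathbf k$. This gives $u(I)=\sum_{S\subset I}\gamma_S$, where
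$$\gamma_S=\sum_{\operatorname{supp}\mathbf k=S}c_{\mathbf k}\prod_{b\in S}\hat p(k_b).$$
By Cauchy–Schwarz and Lemma 12(b), $\sum_S\gamma_S^2\le N$. Hence
$$\bar u(w)=\sum_j\Gamma_j\frac{\binom wj}{\binom aj},\qquad\Gamma_j=\sum_{|S|=j}\gamma_S,\qquad|\Gamma_j|\le\sqrt{Na^j/j!}.$$
For integers $0\le w\le W:=\lfloor\sqrt a\rfloor$ we have $\binom wj/\binom aj\le a^{-j/2}$, so the $j$th term is at most $\sqrt{N/j!}$ in modulus. Truncating at $k=\lceil C\log(2Na)\rceil$ gives a polynomial $Q$ of degree at most $k$ that is within $1/a$ of $\bar u$ at these integers.

If $W<2k^2$, the lemma is trivial. Otherwise let $D=\max_{[0,W]}|Q'|$. Then $|Q|\le2+D/2$ on $[0,W]$, and Markov's polynomial inequality gives $D\le(2k^2/W)(2+D/2)$. So $D\le8k^2/W$, and $|\bar u(1)-\bar u(0)|\le8k^2/W+2/a$. ∎

Iterating this lemma hides one large block among many small ones. Fix integers $J\ge1$ and $q\ge2$, and put
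$$A=q^{4^J},\qquad n=\lceil450\log A\rceil,\qquad r_j=\lambda^{j-J}\quad(0\le j\le J).\tag{5}$$
Under the *quiet law* on $(\mathbb R^n)^A$, the blocks are independent with law $\mu_{r_0}$. The *spiked law* is obtained by redrawing one uniformly chosen block from $\mu_1$.

**Lemma 14.** *Let $G$ be a ridge sum of length $N$ on $(\mathbb R^n)^A$ with $|G|\le1$ on the product of the unit balls. Its means under the quiet and spiked laws differ by at most $CJ\log^2(2NA)/q$.*

**Proof.** Given counts $a_0+\dots+a_J=A$, assign levels to the blocks uniformly at random with these counts. Draw the blocks independently, using $\mu_{r_j}$ at level $j$.

A *promotion* moves one unit of count from level $j$ to level $j+1$. It can be realized by redrawing a uniformly chosen block of level $j$. Condition on the assignment and on the values of the blocks at other levels. The restriction of $G$ is again a ridge sum of length $N$. By Lemma 13 and $e^{-n/450}\le1/A$, the promotion changes $\mathbb EG$ by at most $C\log^2(2NA)/\sqrt{a_j}$.

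Put $A_j=q^{4^{J-j}}$ for $j<J$, and $A_J=1$. Starting from the quiet law, make $A_{j+1}$ promotions from level $j$, for $j=0,\dots,J-1$ in turn. Starting from the spiked law, do the same with $A_{j+1}-1$ promotions. Both procedures end with $a_j=A_j-A_{j+1}$ for $j<J$, and $a_J=1$.

Every promotion from level $j$ takes place while $a_j\ge A_j/2$. Since $A_{j+1}/\sqrt{A_j}\le A_j^{-1/4}\le1/q$, summing the changes proves the lemma. ∎

### 5.3 Proof of Main Results

**Proof of Theorem 3.** Let $f_1,\dots,f_m$ be the centres of a minimal $\delta$-cover, and put $z(f)=\Delta(f-f_1)/\delta$. By Definition 2, every $f\in E$ satisfies
$$|z(f)|\le\rho:=\operatorname{diam}E/\delta\qquad\text{and}\qquad\min_j|z(f)-z(f_j)|\le1.$$
Moreover, $|z(f)-z(f_i)|\le3$ implies $\|f-f_i\|\le9\delta$. Apply Proposition 11 to the points $z(f_j)$, and decode $\Phi(z(f))$ by (3). ∎

**Proof of Corollary 4.** For the upper bound, take $\delta=\epsilon/10$ and $\eta=\delta/(2\operatorname{diam}E)$ in Theorem 3.

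For the lower bound, let $f_1,\dots,f_m\in E$ be a maximal family with pairwise distances greater than $3\epsilon$. Then $m\ge\mathcal N(E,3\epsilon)$. Choose $v_1,\dots,v_m$ in the unit ball of $C[0,1]$ so that $(v_j(t))_j$ takes every value in $\{\pm1\}^m$. Put
$$F(f)=\sum_j\big(\tfrac32\epsilon-\|f-f_j\|\big)_+v_j.$$
The summands are $1$-Lipschitz and have disjoint supports. If $f$ and $f'$ lie in the supports of different summands $i$ and $j$, then
$$\|F(f)-F(f')\|\le3\epsilon-\|f-f_i\|-\|f'-f_j\|\le\|f-f'\|.$$
So $F$ is $1$-Lipschitz.

Suppose $G$ has width $N<m-1$. Its values span a space of dimension less than $m$, so some $\alpha$ with $\|\alpha\|_1=1$ satisfies $\sum\alpha_jG(f_j)=0$. But $\|\sum\alpha_jF(f_j)\|_\infty=\frac32\epsilon$. The error of $G$ therefore exceeds $\epsilon$. ∎

**Proof of Theorem 5.** Let $f_1,\dots,f_m$ be the centres of a minimal $\delta$-cover. Let $\Pi$ be the orthogonal projection onto the span of the $f_i-f_1$, and identify this span isometrically with a subspace of $\mathbb R^m$.

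Let $P$ be an $M\times m$ matrix with independent uniform entries $\pm M^{-1/2}$. Then $\|P\|\le\sqrt m$. For each unit vector $u$, the Johnson–Lindenstrauss estimate in the form of Achlioptas (2003) gives $\Pr(|Pu|\notin[1/2,2])\le2e^{-cM}$ with an absolute $c>0$.

Let $\mathcal U$ be an $m^{-1/2}$-net of the unit ball of $\mathbb R^m$ with at most $(3\sqrt m)^m$ points. Call $P$ *good for* $u\in\mathcal U$ if
$$|Pu|\le2\qquad\text{and}\qquad|P(f_i-f_j)|\ge\tfrac12\|f_i-f_j\|\quad\text{for all }i,j.$$
With $M=\lceil C\log(2m/\eta)\rceil$, this fails with probability at most $\eta$. Select $P_1,\dots,P_T$, with $T\le(m/\eta)^C$, so that at most $2\eta T$ are bad for each $u$.

Put $z_t(f)=P_t\Pi(f-f_1)/(3\delta)$. Let $\Phi_t$ be given by Proposition 11 for the points $z_t(f_j)$, the Euclidean norm and $\rho=\sqrt m\operatorname{diam}E/\delta$. Define
$$\Phi(f)=\frac1T\sum_t\Phi_t(z_t(f)).$$
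Since $M\log(2+H/M)\le M+H$, this network has the claimed width.

Fix $f\in E$. Choose $j$ with $\|f-f_j\|\le\delta$, and choose $u\in\mathcal U$ within $m^{-1/2}$ of $\Pi(f-f_j)/\delta$. Suppose $P_t$ is good for $u$. Then $|z_t(f)-z_t(f_j)|\le1$. If also $|z_t(f)-z_t(f_i)|\le3$, then $|P_t(f_i-f_j)|\le12\delta$, and so $\|f-f_i\|\le25\delta$. If instead $P_t$ is bad for $u$, we still have $\|\Phi_t(z_t(f))-e_j\|_1\le4$.

Hence $\Phi(f)$ is $9\eta$-localized on $\{i:\|f-f_i\|\le25\delta\}$. Replace $\eta$ by $\eta/9$ and apply (3).

If $E$ is connected, then $\operatorname{diam}E\le2m\delta$. The last assertion follows by taking $\delta=\epsilon/26$ and $\eta=\delta/(2\operatorname{diam}E)$, together with Corollary 4. ∎

**Proof of Theorem 6.** Fix an integer $D\ge\max(8,6/\delta)$, and fix $J$ with $\lambda^{-J}\le1/D$. Let $q$ be large, and take $A$ and $n$ from (5). Consider $D\times A$ arrays of vectors $u_{ib}\in\mathbb R^n$, with the norm
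$$\|u\|=\frac1D\sum_{i=1}^D\max_b|u_{ib}|.$$
By the Banach–Mazur theorem, this space embeds linearly and isometrically in $C[0,1]$, so we may work inside it. Put
$$S=\Big\{u:\sum_b|u_{ib}|\le1\text{ for all }i\Big\},\qquad E=S+\{u:\|u\|\le2/D\}.$$
The set $E$ is compact, convex and symmetric, and its diameter is at most $3$.

*The covering number.* Each row of an element of $S$ has fewer than $D$ blocks of length greater than $1/D$. Round these to a $1/D$-net of the unit ball with at most $(3D)^n$ points, and replace the other blocks by zero. This produces at most
$$m=\big(1+A(3D)^n\big)^{D^2}$$
arrays, and every point of $E$ is within $3/D$ of one of them. Moving the centres into $E$ at most doubles the radius, so $\mathcal N(E,\delta)\le m$. By (5), $q\le m\le q^{C_\delta}$.

*The length.* Let $G$ be a ridge sum of length $N$ within $1/8$ of the norm on $E$. Draw the rows independently, and change their laws from quiet to spiked one row at a time.

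When changing row $i$, condition on the other rows. For every choice of row $i$ in the product of the unit balls, the array lies in $E$. Indeed, the spikes of the other rows form an element of $S$, and the remainder has norm at most $r_0+1/D\le2/D$. The array also has norm at most $1$, so $|G|\le2$ there. Thus Lemma 14 applies to $G/2$ as a function of row $i$. The total change in $\mathbb EG$ over all rows is at most $CDJ\log^2(2NA)/q$.

When all rows are quiet, $\|u\|\le1/8$, so $\mathbb EG\le1/4$. When all rows are spiked,
$$\mathbb E\|u\|\ge\mathbb E\,\frac{|x+y|}2\ge\mathbb E\,\frac{|x+y|^2}4=\frac12,$$
so $\mathbb EG\ge3/8$. Hence $\log(2NA)\ge c_\delta\sqrt q$. For large $q$ this gives $\log N\ge q^{1/3}\ge m^\gamma$, with $\gamma=1/(3C_\delta)$. ∎

**Proof of Theorem 7.** (a) Let $0<\delta\le1$. Kolmogorov and Tikhomirov (1959) proved that $H(E_s,\delta)\le C\delta^{-d/s}$.

Suppose $u\in E_s-E_s$ vanishes on a uniform grid of mesh $h\le1/(k+1)$. On each grid cube of side $(k+1)h$, it is within $Ch^s$ of a Taylor polynomial of degree $k$. That polynomial is $O(h^s)$ at the grid points, and hence on the whole cube by equivalence of norms. So $\|u\|_\infty\le Ch^s$. By Lemma 9(b), point values give a $\delta$-sampler of order at most $C\delta^{-d/s}$.

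Apply Theorem 3 with $\eta=\delta/(2\operatorname{diam}E_s)$. The width is at most $\exp(C_1\delta^{-d/s})$. Since $E_s$ is convex, $\omega_F$ is subadditive, so the error is at most $10\,\omega_F(\delta)$. Take $\delta=(C_1/\log N)^{s/d}$. If this exceeds $1$, a constant network suffices.

(b) For $j\ge1$ put $a_j=\lfloor2^{jd/s}\rfloor$ and $\epsilon_j=c_02^{-j}$. Rescale a fixed smooth bump to obtain $16a_j$ functions $\psi_{ji}$, each with range $[0,1]$, supported in disjoint cubes of side comparable to $2^{-j/s}$. For $\|z\|_\infty\le1$, the Hölder norm of $\sum_iz_i\psi_{ji}$ is at most $C2^j$. So, for small $c_0$, the map
$$\iota_j(z)=\epsilon_j\Big(4+\sum_iz_i\psi_{ji}\Big)$$
sends $[-1,1]^{16a_j}$ into $E_s$. It multiplies uniform distances by $\epsilon_j$. The functions in its image take values in $[3\epsilon_j,5\epsilon_j]$. That image is therefore at distance at least $\epsilon_j/2$ from the image of every other $\iota_{j'}$.

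Use Section 5.2 with $n=8$, and regard $z=(x_b,y_b)_{b\le a_j}$ as a point of the cube. Let $p$ be the multiple of $\mathbf 1_{[1/4,1/3]}-\mathbf 1_{[-1/3,-1/4]}$ with $\mathbb E|p(t)|=1$. Put $w_j=\prod_{b\le a_j}p(t_b)$, so that $\mathbb Ew_j=0$ and $\mathbb E|w_j|=1$. Let $Z_j^\pm$ be the subset of the product of spheres on which $\pm w_j>0$.

If $z\in Z_j^+$ and $z'\in Z_j^-$, then for some $b$,
$$\tfrac12\le|t_b-t_b'|\le|x_b-x_b'|+|y_b-y_b'|\le2\sqrt8\,\|z-z'\|_\infty.$$
So $\|z-z'\|_\infty\ge1/12$. Define the $1$-Lipschitz functional
$$F(f)=\operatorname{dist}\Big(f,\ \bigcup_j\iota_j(Z_j^-)\Big).$$
The function $F\circ\iota_j$ vanishes on $Z_j^-$, is at least $\epsilon_j/12$ on $Z_j^+$, and is at most $2\epsilon_j$ on the cube. In particular, $\mathbb E[(F\circ\iota_j)w_j]\ge\epsilon_j/24$.

Suppose a ridge sum $G$ of length $N$ has error at most $\epsilon_j/48$. Then $G\circ\iota_j$ is a ridge sum bounded by $3\epsilon_j$ on the cube. Since $\hat p(0)=0$, Lemma 12 and Cauchy–Schwarz give
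$$\epsilon_j/48\le\mathbb E[(G\circ\iota_j)w_j]\le3\epsilon_j\sqrt N\,2^{-a_j/2}.$$
Thus $2^{a_j}\le144^2N$. The least $j$ that violates this inequality satisfies $2^{jd/s}\le C\log N$. For this $j$, the error exceeds $\epsilon_j/48\ge c(\log N)^{-s/d}$. ∎

**Proof of Corollary 8.** Put $\Lambda=\log(1/\epsilon)$. The set $E_\sigma^{\rm an}$ is compact and convex, and the Fourier coefficients of its elements satisfy $|\hat f(k)|\le e^{-\sigma|k|}$. The coefficients with $|k|\le\Lambda/\sigma+O(1)$ therefore determine $f$ to within $\epsilon/10$. Lemma 9(b) gives $M=O(\Lambda)$.

Rounding these coefficients to precision $\epsilon/(C\Lambda)$ bounds the entropy from above. Conversely, $E_\sigma^{\rm an}$ contains every real $f$ with $|\hat f(k)|\le e^{-\sigma|k|}/(4+4k^2)$ for all $k$. Since $\|f\|_\infty\ge|\hat f(k)|$, choosing each coefficient with $k\ge1$ from a maximal $3\epsilon$-separated subset of its disc bounds the entropy from below. Both counts give
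$$H(E_\sigma^{\rm an},\epsilon)=\sum_{1\le k\le\Lambda/\sigma}2(\Lambda-\sigma k)+O(\Lambda\log\Lambda)=\Lambda^2/\sigma+O(\Lambda\log\Lambda).$$
Changing $\epsilon$ by a constant factor changes the main term by $O(\Lambda)$. Now apply Corollary 4. ∎

## 6. Conclusion

For inputs that can be sampled efficiently, the metric entropy of the input set determines the width that a two layer network needs for Lipschitz operators. This gives the optimal rate on Hölder balls and the optimal leading constant for analytic inputs. In Hilbert spaces no sampling assumption is needed for a polynomial bound. In $C[0,1]$, dropping that assumption can cost a further exponential.

Three questions remain. We do not know which other Banach spaces satisfy Theorem 5, and in particular whether $L_p$ does for $1\le p<\infty$, $p\ne2$. We have not found the best exponents in Theorems 5 and 6. Finally, the constants in Theorem 7 do not match, and we do not know whether $\epsilon^{d/s}\log N_g(E_s,\epsilon)$ has a limit.

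## Appendix A. Proofs of Technical Lemmas

### A.1 Proof of Lemma 9

If $M<2$, append zero coordinates.

(a) Use the maximum norm. For $u\in E-E$ we have $|\Delta u|\le\|u\|\le|\Delta u|+2\delta$.

(b) The set $W=E-E$ is compact, convex and symmetric. So is $B=\Delta\{u\in W:\|u\|\le\delta\}$, and $B$ spans the same subspace as $\Delta W$. Give this subspace the norm whose ball of radius $\delta$ is $B$, and extend the norm to $\mathbb R^M$.

Let $u\in W$. Scaling $u$ toward $0$ shows that $|\Delta u|\le\max(\|u\|,\delta)$. Conversely, put $\tau=\max(1,|\Delta u|/\delta)$. Then $\Delta u=\tau\Delta v$ for some $v\in W$ with $\|v\|\le\delta$. The point $(u-\tau v)/(1+\tau)$ lies in $W\cap\ker\Delta$. Hence $\|u\|\le\tau\delta+(1+\tau)\delta\le3\tau\delta$.

(c) Let $f_i$ be the centres of a minimal $\delta/2$-cover. Choose functionals $\ell_{ij}$ of norm at most $1$ with $\ell_{ij}(f_i-f_j)=\|f_i-f_j\|$. Take $\Delta=(\ell_{ij})$ with the maximum norm. Every $u\in E-E$ is within $\delta$ of some $f_i-f_j$, so again $|\Delta u|\le\|u\|\le|\Delta u|+2\delta$. ∎

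### A.2 Proof of Lemma 10

Take the exponent $q$ in Definition 1 to be a nonnegative integer. The function $g$ is a tempered distribution and is not a polynomial, so its Fourier transform is not supported in $\{0\}$. Hence some $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$ satisfies
$$\int g(s)\int\chi(a)e^{-ias}\,da\,ds=1.$$
Fix $\varphi\in C_c^\infty(-1,1)$ equal to $1$ on $[-1/2,1/2]$. Put $\Lambda=C_1R/\eta$ with $C_1$ large. The constants below do not depend on $C_1$. For $|t|\le R+1$ define
$$h_0(t)=\iint\chi(a)\varphi(b/\Lambda)e^{-iab}g(t/a+b)\,db\,da.$$
Substituting $s=t/a+b$ gives
$$e^{-it}h_0(t)-1=\int g(s)I(s,t)\,ds,\qquad I(s,t)=\int\chi(a)\Big[\varphi\Big(\frac{s-t/a}\Lambda\Big)-1\Big]e^{-ias}\,da.$$
On the support of $\chi$ we have $|t/a|\le\Lambda/4$, so $I=0$ for $|s|\le\Lambda/4$. Each $a$-derivative of the bracket, and of its $t$-derivative, is bounded uniformly in $s,t,\Lambda$. Integrating by parts $q+3$ times gives $|I|+|\partial_tI|\le C|s|^{-q-3}$. Since $|g(s)|\le C(1+|s|)^{q+1}$, the function $h_0(t)-e^{it}$ and its derivative are bounded by $C/\Lambda$.

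Partition $\operatorname{supp}\chi\times[-\Lambda,\Lambda]$ into $O(\Lambda/\tau^2)$ Borel sets of diameter at most $\tau=\Lambda^{-2q-5}$. On each set, freeze the parameters $(a,b)$ in the factor $g(t/a+b)$ at a point of that set. This turns $h_0$ into a sum $h$ of the required form, with $O(\Lambda^{4q+11})$ terms.

The domain of integration has area $O(\Lambda)$. The arguments of $g$ lie in $[-2\Lambda,2\Lambda]$ and move by $O(\Lambda\tau)$. Hence, on $[-R-1,R+1]$,
$$|h-h_0|\le C\Lambda^{q+2}\tau=C\Lambda^{-q-3},\qquad\operatorname{Lip}(h-h_0)\le C\Lambda^{q+1}.$$

The Carlson–Beurling inequality states that every $v\in H^1(\mathbb R)$ has the form $v(t)=\int w(s)e^{ist}ds$ with $\|w\|_1\le C(\|v\|_2\|v'\|_2)^{1/2}$. Let $\vartheta$ be the trapezoidal function that equals $1$ on $[-R,R]$ and vanishes outside $[-R-1,R+1]$. Apply the inequality to $\vartheta\,(h_0-e^{it})$ and to $\vartheta\,(h-h_0)$. In each case $\|w\|_1\le C\sqrt R/\Lambda$, which is at most $\eta/2$ for large $C_1$. ∎

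### A.3 Proof of Lemma 12

We use three standard facts about the spaces $\mathcal H_k$ of spherical harmonics (Atkinson and Han, 2012, Chapter 2).

- The kernel $p(\langle x,y\rangle)$ acts on $\mathcal H_k$ as multiplication by $\hat p(k)$ (Funk–Hecke).
- For a unit vector $u$, the projection onto $\mathcal H_k$ of a function of $\langle u,x\rangle$ is a multiple of $P_k(\langle u,x\rangle)$.
- $P_k(t)=\mathbb E(t+i\sqrt{1-t^2}\,\zeta)^k$, where $\zeta$ has density proportional to $(1-\zeta^2)^{(n-4)/2}$ on $[-1,1]$ (Laplace).

(a) Regard $G$ as the kernel of an operator $T_G$ on $L_2((S^{n-1})^a)$, taking functions of $(y_b)$ to functions of $(x_b)$. Let $\Pi_{\mathbf k}$ be the orthogonal projection onto $\bigotimes_b\mathcal H_{k_b}$, and put $c_{\mathbf k}=\operatorname{tr}(\Pi_{\mathbf k}T_G\Pi_{\mathbf k})$.

The kernel $\prod_bp_b(t_b)$ defines the operator $\sum_{\mathbf k}\prod_b\hat p_b(k_b)\,\Pi_{\mathbf k}$. Its Hilbert–Schmidt inner product with $T_G$ gives the stated identity, with absolute convergence.

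Now consider one ridge term $h\big(\sum_b\alpha_b\langle u_b,x_b\rangle+\sum_b\langle v_b,y_b\rangle\big)$, where the $u_b$ are unit vectors. Every function in the range of its operator depends only on $(\langle u_b,x_b\rangle)_b$. Such a function is an $L_2$-limit of sums of products of functions of the individual $\langle u_b,x_b\rangle$. Its image under $\Pi_{\mathbf k}$ is therefore a multiple of $\prod_bP_{k_b}(\langle u_b,x_b\rangle)$.

It follows that $\Pi_{\mathbf k}T_G\Pi_{\mathbf k}$ has rank at most $N$. Hence
$$\sum_{\mathbf k}c_{\mathbf k}^2\le N\sum_{\mathbf k}\|\Pi_{\mathbf k}T_G\Pi_{\mathbf k}\|_{\rm HS}^2\le N\|T_G\|_{\rm HS}^2=N\,\mathbb EG^2.$$

(b) For $|t|\le1/3$, Laplace's formula and Jensen's inequality give
$$\sum_{k\ge0}P_k(t)^2\le\mathbb E\frac1{(1-t^2)(1-\zeta^2)}=\frac{n-3}{(n-4)(1-t^2)}\le\frac54\cdot\frac98<\frac32.$$
Subtract the term $P_0^2=1$, and use $\hat p(k)^2\le\mathbb E[|p(t)|P_k(t)^2]$. ∎

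### A.4 Integral Layers

Let $\mathcal X=C(K)$ and $\mathcal Y=C(K')$. Assume that every nonempty relatively open subset of the compact set $K\subset\mathbb R^d$ has positive Lebesgue measure $\mu$. Without this assumption, integral layers cannot distinguish all inputs.

Represent each $\ell_i$ by a measure and partition $K$ into finitely many small Borel sets. Spread the mass of each set uniformly over a small relative ball that meets it. Since $E$ is equicontinuous, the resulting functional $f\mapsto\int fw_i\,d\mu$ is as close to $\ell_i$ on $E$ as we wish. So, at an arbitrarily small cost in error, our networks consist of a functional layer and a basis layer of the same width.

To obtain two operator layers, take disjoint closed balls $U_1,\dots,U_N$ in a cube $K''$. Take continuous functions $\chi_i$ that equal $1$ on $U_i$ and $0$ on the other balls. The kernels and bias
$$w^1(u,v)=\sum_i\chi_i(v)w_i(u),\qquad b(v)=\sum_i\chi_i(v)b_i,\qquad w^2(v,y)=\sum_i\frac{\mathbf 1_{U_i}(v)}{\mu(U_i)}\,y_i(y),$$
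together with the output bias $y_0$, define the same map.
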